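# Depth-Independent Topological Compensation for Graph Neural Networks via Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a graph neural network (GNN) at a node depends on a neighborhood that can grow exponentially with depth. Topological compensation (Shi et al., 2025) replaces this neighborhood by precomputed weighted edges inside a mini-batch. Its guarantees assume *message invariance*, which is known for linear networks and for graphs with enough indistinguishable nodes. We prove that accurate compensation exists on every graph, with a size that does not depend on depth. Let $w$ be the Gaussian width of the input features. There is one compensation with $\exp(\mathrm{poly}(w/\varepsilon))$ nodes per layer that reproduces, to root-mean-square error $\varepsilon$, the outputs of all GNNs with mean aggregation and 1-Lipschitz layers. The bound is independent of the number of nodes, the degrees, the hidden widths and the number of layers. We also prove that linear message invariance holds on a random batch of $m$ nodes with error $O(w/\sqrt{\log m})$, and that this rate is optimal. The size of a compensation must be exponential in $w^2/\varepsilon^2$. If Lipschitz continuity is measured in the maximum norm, it must be a tower of exponentials in the depth.

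## 1 Introduction

Message passing GNNs compute the embedding of a node by repeatedly averaging over its neighbors and applying a learned map (Kipf & Welling, 2017; Hamilton et al., 2017). After $L$ layers, this computation unfolds into a tree whose size is exponential in $L$. This *neighbor explosion* is the main obstacle to mini-batch training on large graphs.

Shi et al. (2025) proposed to avoid it by *topological compensation* (TOP). They express the embeddings outside a batch as linear combinations of those inside it, with coefficients that do not depend on the network. Every incoming message then becomes a weighted edge within the batch, and the same edges serve throughout training. They call the underlying property *message invariance*. They establish it for linear networks and for batches that contain an indistinguishable copy of each outside neighbor. Their experiments show small errors well beyond these cases.

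It is not clear, however, that such a compensation should exist in general. Each aggregation creates new points, and each nonlinear layer can destroy the linear relations among them. Errors accumulate from layer to layer. Moreover, the compensation is fixed before the network is chosen. So how large must a batch be to stand in for the whole graph, and must it grow with the depth?

In this paper, we show that it need not grow. The size is controlled by the Gaussian width $w$ of the input features. This is at most $\sqrt d$ for features in the unit ball of $\mathbb R^d$, and at most $\sqrt{2\log c}$ for one-hot features with $c$ categories. We prove three results for networks whose layers are 1-Lipschitz in the Euclidean norm.

1. **Message invariance holds approximately on every graph** (Theorem 4.2). On a random batch of $m$ nodes, one coefficient matrix has error $O(w/\sqrt{\log m})$ for all networks at once.
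2. **Compensation does not depend on depth** (Theorem 5.2). With $\exp(\mathrm{poly}(w/\varepsilon))$ nodes per layer, message passing inside the compensation alone reproduces the outputs of all networks to error $\varepsilon$. This is our main result. It covers the graph convolutional networks (GCNs) of Shi et al. (Corollary 5.3).
3. **Both the exponential and the Euclidean norm are necessary** (Theorems 6.1 and 6.2).

The main step is a halving lemma. If a random path in a computation tree meets $k$ branchings on average, then nearly half of them can be removed at a cost of $k^{-\Omega(1)}$ in the output. These costs form a geometric series, so the original depth drops out.

## 2 Related Work

We compare our results with three lines of work, and then name the sources of our tools.

**Sampling and compensation.** Node-wise sampling reduces the fan-out, but its cost is still the product of the fan-outs (Hamilton et al., 2017). Subgraph methods drop outside messages (Chiang et al., 2019) or replace them by stored embeddings (Fey et al., 2021). The closest result to ours is in Appendix E of Shi et al. (2025). It gives exact invariance for discrete features once the batch size exceeds the number of distinct embeddings by a logarithmic factor. That number can equal the number of nodes.

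**Coarsening and graph limits.** Joly & Keriven (2024) bound the error of message passing on a coarsened graph, assuming that the network preserves a well-approximated subspace. Levie (2023) proves a regularity lemma for GNNs on dense graphs. Böker et al. (2023) and Amran et al. (2026) prove compactness theorems, the latter for sparse graphs as well. These arguments treat a given depth and rest on Lipschitz continuity. Theorem 6.2 shows that Lipschitz continuity alone cannot give a bound independent of depth.

**Nested expectations.** A GNN with mean aggregation is a nested conditional expectation along a random walk. General guarantees for nested Monte Carlo and for scenario trees are exponential in the number of stages (Rainforth et al., 2018; Pflug & Pichler, 2026). Better dependence is known for optimal stopping (Goldberg & Chen, 2018) and for convex multistage programs (Zhang & Jaillet, 2025). Those are algorithms for one given objective. We construct a single scheme that is valid for all Lipschitz layers.

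**Tools.** Our potential is the dual form of an entropic transport problem with one Gaussian marginal. Liu (2025) studies the unregularized version as the Gaussian width of a distribution. Relaxing the other marginal makes the optimality equation a contraction, as in Chizat et al. (2018). We differentiate the potential by the interpolation of Chatterjee (2005). We also use Maurey's sampling argument (Pisier, 1981), and a minimax argument followed by subsampling, as in Moran & Yehudayoff (2016).

## 3 Preliminaries

Section 3.1 fixes notation, and Section 3.2 defines the networks.

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. The letter $C$ denotes absolute constants that may change from line to line. The Gaussian width of a finite set $S$ is
$$w(S)=\mathbb E\max_{x\in S}\langle G,x\rangle .$$
Comparison with a two-point subset gives $\operatorname{diam}S\le 3w(S)$. The variance of a vector distribution is its mean squared distance from its barycenter.

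### 3.2 Graph Neural Networks

A *scheme* of depth $L$ consists of finite node sets $V_0,\dots,V_L$, features $x_u\in\mathbb R^d$ for $u\in V_0$, and row-stochastic matrices $P^{(l)}\in\mathbb R^{V_l\times V_{l-1}}$. Mean aggregation on a weighted graph, directed or not, is the case where all $V_l$ coincide and all $P^{(l)}$ coincide. Throughout, $w=w(\{x_u\}_{u\in V_0})$.

A *network* is a sequence $\phi=(\phi_1,\dots,\phi_L)$ of 1-Lipschitz maps between Euclidean spaces of arbitrary finite dimensions, starting from $\mathbb R^d$. It computes
$$h^{(0)}_u=x_u,\qquad z^{(l)}_v=\sum_u P^{(l)}_{vu}h^{(l-1)}_u,\qquad h^{(l)}_v=\phi_l\big(z^{(l)}_v\big).\tag{1}$$
The symbol $\sup_\phi$ ranges over all networks. By rescaling, our error bounds extend to arbitrary Lipschitz layers after multiplication by the product of their Lipschitz constants.

## 4 Message Invariance

We first relax the definition of Shi et al. so that it allows an error. We then bound this error on every graph.

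**Definition 4.1.** Fix a layer $l$ and a distribution $\pi$ on $V_l$. The *invariance error* of a batch $\mathcal B=(b_1,\dots,b_m)$ of nodes in $V_l$ is
$$\operatorname{err}(\mathcal B)=\min_R\ \sup_\phi\ \sum_{u\in V_l}\pi(u)\Big|h^{(l)}_u-\sum_{j=1}^mR_{uj}h^{(l)}_{b_j}\Big|^2,$$
where $R$ ranges over row-stochastic matrices.

The matrix is chosen before the network, so it is valid for any weights that training may produce within the class.

**Theorem 4.2.** For every scheme, layer and distribution $\pi$, a batch of $m\ge2$ independent samples from $\pi$ satisfies
$$\mathbb E\operatorname{err}(\mathcal B)\le \frac{Cw^2}{\log m}.$$

The proof is in Appendix B. It uses the fact that neither step of (1) increases Gaussian width.

Theorem 4.2 reconstructs the outside embeddings from the *exact* embeddings of the batch. A compensated network has only its own approximate embeddings. Paying the error once per layer would put $L$ in the exponent of the batch size. The next section removes this dependence.

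## 5 Topological Compensation

Section 5.1 defines compensations, Section 5.2 states the main theorem, and Section 5.3 describes the key step of its proof.

### 5.1 Formulation

**Definition 5.1.** A *compensation of size $m$* for a scheme is a second scheme with node sets $\hat V_0,\dots,\hat V_{L-1},V_L$, where each $\hat V_l$ has at most $m$ nodes. Its features are taken from the original features. We write $\hat h^{(L)}_v$ for the output of (1) on the compensation.

The target nodes $V_L$ are kept, and everything beneath them is replaced. The network is unchanged.

### 5.2 Main Result

**Theorem 5.2.** For every scheme of any depth $L$, every distribution $\pi$ on $V_L$, and every $0<\varepsilon\le w$, there is a compensation of size
$$m\le\exp\big(C(w/\varepsilon)^{31}\big)$$
such that
$$\sup_\phi\ \sum_{v\in V_L}\pi(v)\,\big|\hat h^{(L)}_v-h^{(L)}_v\big|^2\le\varepsilon^2 .$$

For a loss that is 1-Lipschitz in the output, the $\pi$-averaged losses on the two schemes therefore differ by at most $\varepsilon$ for every network. In any subclass of networks, a minimizer of the compensated loss is $2\varepsilon$-optimal on the original graph.

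The compensation can also be placed inside the batch, which is the form that TOP uses. Consider the GCN
$$H^{(0)}=X,\qquad H^{(l)}=\mathrm{ReLU}\big(\tilde AH^{(l-1)}W^{(l)}\big),$$
where $\tilde A$ is the symmetrically normalized adjacency matrix of an undirected graph with self-loops.

**Corollary 5.3.** Let $\mathcal B$ be any batch of at least $\exp(C(w/\varepsilon)^{31})$ nodes whose features span the row space of $X$. There are matrices $\partial A^{(1)},\dots,\partial A^{(L)}\in\mathbb R^{\mathcal B\times\mathcal B}$ such that the recursion
$$\hat H^{(0)}=X_{\mathcal B},\qquad \hat H^{(l)}=\mathrm{ReLU}\big((\tilde A_{\mathcal B,\mathcal B}+\partial A^{(l)})\hat H^{(l-1)}W^{(l)}\big)$$
satisfies, for all widths and all weights,
$$\big\|\hat H^{(L)}-H^{(L)}_{\mathcal B}\big\|_F\le\varepsilon\,\big|(\tilde A^L\mathbf 1)_{\mathcal B}\big|\prod_{l=1}^L\|W^{(l)}\|_2 .$$

The spanning condition is the analogue of the rank condition that Shi et al. use for linear networks. On a graph with $n$ nodes, $|\tilde A^L\mathbf 1|^2\le n$. Hence, over a partition into such batches, the root-mean-square error is at most $\varepsilon\prod_l\|W^{(l)}\|_2$.

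### 5.3 Removing the Depth

A *tree* of depth $l$ is a finite rooted tree with all leaves at level $0$ and the root at level $l$. Each leaf carries one of the original features. Every other node carries a probability distribution on its children. Running (1) on a tree $T$ gives values $z(T)$ and $h(T)$ at the root.

The *branching number* $b(T)$ is the expected number of nodes with more than one child on a random path from the root to a leaf. Unrolling a target node gives a tree with $b(T)\le L$.

**Lemma 5.4 (Halving).** Let $w\le1/3$ and $0<t\le1/5$. For every network and every tree $T$ of depth $L$, there is a tree $T'$ of depth $L$ with
$$b(T')\le\tfrac12 b(T)+17\,t^{-14},\qquad |z(T')-z(T)|^2\le Ct .$$

To prove the lemma, we postpone half of every aggregation that has small variance. Each node is then represented by a small cloud of values. The squared error is at most the total variance that the layers remove from these clouds.

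To bound this total, we evaluate one potential on two populations: the points of the clouds, and their barycenters. Removing variance from the clouds pushes the second potential up. The second potential cannot fall much faster than the first, because half of each aggregation is still carried out. The first potential falls by at most $w$ over all layers together. Appendix C constructs the potential, and Appendix D gives the proofs.

## 6 Lower Bounds

In this section, a compensation may use arbitrary features and arbitrary real weights. The proofs are in Appendix E.

**Theorem 6.1.** Let $d\ge12$ and $1\le k\le2^{d/2}$ be integers. There is a scheme of depth 3, with one target and with features in the unit ball of $\mathbb R^d$, such that the following hold for $m\le2^{dk/8-1}$.

(a) Every compensation of size $m$ has error at least $1/(16\sqrt k)$ for some network.

(b) For $\pi$ uniform on $V_2$, every batch of $m$ nodes has $\operatorname{err}(\mathcal B)\ge1/(128k)$, even if $R$ may be any real matrix.

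Here $w^2\le d$. So the rate in Theorem 4.2 is optimal, and the size in Theorem 5.2 must be $\exp(\Omega(w^2/\varepsilon^2))$ in the worst case.

**Theorem 6.2.** Suppose that the layers are instead 1-Lipschitz in the maximum norm. For each $L\ge2$ there is a scheme with one target and one-hot features in $\mathbb R^{256}$ with the following property. Every compensation whose size is at most a tower of $L$ twos has error at least $1/8$ for some network.

## 7 Conclusion

For GNNs with mean aggregation and Euclidean 1-Lipschitz layers, neighbor explosion can be removed by a compensation that is chosen once for all weights. Its size per layer depends only on the accuracy and on the Gaussian width of the features. No symmetry or other structure of the graph is needed. Two questions remain: whether size $\exp(O(w^2/\varepsilon^2))$ suffices, and whether such a compensation can be found efficiently.

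## A Background

We use three classical theorems. The first two are in Vershynin (2018, Chapter 7), and the third is due to Sion (1958).

- **Sudakov–Fernique.** If $\phi$ is 1-Lipschitz, then $w(\phi(S))\le w(S)$.
- **Sudakov.** For every $\delta>0$, the set $S$ can be partitioned into at most $\exp(Cw(S)^2/\delta^2)$ sets of diameter at most $\delta$.
- **Minimax.** Let $A$ be compact and convex, and let $B$ be convex, both in finite-dimensional spaces. If $F$ is continuous, convex on $A$ and concave on $B$, then $\min_A\sup_BF=\sup_B\min_AF$.

**Lemma A.1.** For every scheme, network and layer, the sets $\{z^{(l)}_v\}$ and $\{h^{(l)}_v\}$ have Gaussian width at most $w$.

*Proof.* Taking convex combinations does not increase the maximum of a linear function. Each $\phi_l$ is covered by the Sudakov–Fernique inequality. ∎

**Lemma A.2 (Mixtures).** Given networks $\phi^1,\dots,\phi^k$ and positive weights $\lambda_j$ with sum one, there is a network $\phi^*$ with the following property. For any two nodes at the same level, possibly in different schemes, the squared distance between their values under $\phi^*$ is the $\lambda$-average of the squared distances under the $\phi^j$. This holds for both $z$ and $h$.

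*Proof.* Put $\phi^*_1(z)=(\sqrt{\lambda_j}\,\phi_1^j(z))_j$. For $l\ge2$, put $\phi^*_l((z_j)_j)=(\sqrt{\lambda_j}\,\phi^j_l(z_j/\sqrt{\lambda_j}))_j$. These maps are 1-Lipschitz. From $h^{(1)}$ onward, each value under $\phi^*$ is the concatenation of the values under the $\phi^j$, scaled by $\sqrt{\lambda_j}$. The earlier values do not depend on the network. ∎

## B Proof for Message Invariance

*Proof of Theorem 4.2.* We omit the layer index. Put $D_{uv}=|h_u-h_v|^2$. Then
$$\Big|h_u-\sum_jR_{uj}h_{b_j}\Big|^2=\sum_jR_{uj}D_{ub_j}-\tfrac12\sum_{j,k}R_{uj}R_{uk}D_{b_jb_k}.$$
This is convex in $R$ and linear in $D$. By Lemma A.2, the attainable matrices $D$ form a convex set. The minimax theorem gives
$$\operatorname{err}(\mathcal B)=\sup_\phi\ \mathbb E_{u\sim\pi}\operatorname{dist}^2\big(h_u,\operatorname{conv}\{h_{b_k}\}_k\big).$$

Draw $2m$ independent nodes $a_j^+,a_j^-$ from $\pi$, and independent uniform signs $s_j$. Put $b_j=a_j^{s_j}$ and $b_j'=a_j^{-s_j}$. These are two independent samples from $\pi$, so
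$$\mathbb E\operatorname{err}(\mathcal B)\le\mathbb E\sup_\phi\frac1m\sum_j\operatorname{dist}^2\big(h_{b'_j},\operatorname{conv}\{h_{b_k}\}_k\big).\tag{2}$$

Fix the nodes $a_j^\pm$, and choose an arbitrary network $\phi^s$ for each sign vector $s$. Let $y_j^s=(h_{a_j^+},h_{a_j^-})$ under $\phi^s$. Let $y_j^*$ be the same pair under the uniform mixture of the $\phi^s$. By Lemma A.1, $w(\{y^*_j\})\le2w$. Sudakov's inequality partitions the indices into at most $\sqrt m$ classes, independent of $s$, within which
$$\mathbb E_s|y_j^s-y_k^s|^2=|y_j^*-y_k^*|^2\le Cw^2/\log m .$$

Call a class $J$ *balanced* if each sign occurs in it at least $|J|/4$ times. Let $J$ be balanced and $j\in J$. Every $k\in J$ with $s_k=-s_j$ satisfies $|h_{b_j'}-h_{b_k}|\le|y_j^s-y_k^s|$. So under $\phi^s$, the $j$th term of (2) is at most
$$\frac4{|J|}\sum_{k\in J}|y_j^s-y_k^s|^2 .$$
By Chebyshev's inequality, $J$ is unbalanced with probability at most $4/|J|$. In that case each of its terms is at most $9w^2$.

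The average in (2) therefore has expectation at most $Cw^2/\log m+36w^2/\sqrt m$ over $s$. The networks $\phi^s$ were arbitrary, so the same bound holds for the supremum. ∎

## C A Smoothed Gaussian Width

Fix $0<t\le1/5$, and put $\alpha=t^2$ and $\rho=t^7$. All measures have finite support. We write a probability measure as $\nu=\sum_ip_i\delta_{x_i}$ with $p_i>0$, allowing repeated points.

**Lemma C.1.** To each probability measure $\nu$ one can attach a number $U(\nu)$, a smooth convex function $f_\nu$, and a positive symmetric kernel $\kappa_\nu$ with the following properties. Below, $\mathcal C$ and $\mathcal C'$ are convex sets of diameter at most 1.

(a) If $\nu$ is supported in $\mathcal C$, then $0\le U(\nu)\le w(\operatorname{supp}\nu)$, and $\sum_jp_j\kappa_\nu(x_i,x_j)\ge1/e$ for every $i$.

(b) If $\nu_0,\nu_1$ are supported in $\mathcal C$ and $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$, then
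$$U(\nu_0)-U(\nu_1)=\int_0^1\!\!\int f_{\nu_\theta}\,d(\nu_0-\nu_1)\,d\theta .$$

(c) Let $x_i\in\mathcal C$ and $y_i\in\mathcal C'$. Put $x_i^\theta=(\sqrt{1-\theta}\,x_i,\sqrt\theta\,y_i)$ and $\nu_\theta=\sum_ip_i\delta_{x_i^\theta}$. Then
$$U\Big(\sum_ip_i\delta_{x_i}\Big)-U\Big(\sum_ip_i\delta_{y_i}\Big)=\frac1{4t}\int_0^1\sum_{i,j}p_ip_j\,\kappa_{\nu_\theta}(x_i^\theta,x_j^\theta)\big(|x_i-x_j|^2-|y_i-y_j|^2\big)\,d\theta .$$

(d) Let $\nu=\sum_ip_i\delta_{x_i}$ and $\bar\nu=\sum_ip_i\delta_{\bar x_i}$ be supported in $\mathcal C$, with $|x_i-\bar x_i|\le\rho$ for all $i$. Then
$$\kappa_{\bar\nu}(\bar x_i,\bar x_j)\le3\,\kappa_\nu(x_i,x_j),\qquad \sup_{\mathcal C}\|\nabla^2f_\nu-\nabla^2f_{\bar\nu}\|_2\le C .$$

*Proof.* **Construction.** Put $\gamma=(1-\alpha)/\alpha$. For a real vector $\beta$, define
$$Z=\sum_ip_ie^{\langle G,x_i\rangle/t+\beta_i},\qquad S(u_1,\dots,u_n)=\mathbb E\big[Z^{-n}e^{\langle G,u_1+\dots+u_n\rangle/t}\big],$$
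and let
$$U(\nu)=t\min_\beta\Big\{\mathbb E\log Z+\gamma\sum_ip_i\big(e^{-\beta_i/\gamma}-1\big)\Big\}.\tag{3}$$
The objective is smooth and has a positive definite Hessian in $\beta$. Its gradient vanishes exactly when
$$\beta_i=-(1-\alpha)\log S(x_i)\quad\text{for all }i.\tag{4}$$
The function $\log S(u_1,\dots,u_n)$ is $n$-Lipschitz in $\beta$ for the maximum norm. Thus (4) is the fixed-point equation of a contraction, and the minimizer exists and is unique. By (4), $\beta_i$ depends only on $x_i$, so the construction does not depend on how $\nu$ is indexed.

At the minimizer, define
$$q(u)=S(u)^\alpha,\qquad f_\nu=q/t,\qquad \kappa_\nu(u,u')=\frac{S(u,u')}{(S(u)S(u'))^{1-\alpha}}.$$
The function $S(u)$ is log-convex, so $f_\nu$ is convex. Put $g_i=e^{\langle G,x_i\rangle/t+\beta_i}/Z$, so that $\sum_ip_ig_i=1$. By (4),
$$\mathbb E g_i=e^{-\beta_i/\gamma}=q(x_i),\qquad \mathbb E[g_ig_j]=\kappa_\nu(x_i,x_j).\tag{5}$$

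**Derivatives of $S$.** Let all points lie in $\mathcal C$, and hold $\beta$ fixed at any value. Let $F$ be the integrand of $S(u_1,\dots,u_n)$, and put $\xi=\sum_ip_ig_ix_i\in\mathcal C$. Then $\nabla_GF=F\sum_k(u_k-\xi)/t$. Gaussian integration by parts gives $|\mathbb E[GF]|\le(n/t)\,\mathbb EF$. Applying this with $n$ arguments, and then with $x_i$ as an extra argument, we get
$$|\nabla_{u_k}\log S|\le\frac n{t^2},\qquad\sum_i|\nabla_{x_i}\log S|\le\frac{n(n+1)}{t^2}.\tag{6}$$
The second bound also uses $\sum_ip_ie^{\beta_i}S(u_1,\dots,u_n,x_i)=S(u_1,\dots,u_n)$.

**Part (a).** Taking $\beta=0$ in (3) gives the upper bound. The lower bound follows from $\mathbb E\log Z\ge\sum_ip_i\beta_i$ and $\gamma(e^{-\beta_i/\gamma}-1)\ge-\beta_i$.

By (6), $\log q$ varies by at most 1 on $\mathcal C$. By (5), $\sum_ip_iq(x_i)=1$. Hence $1/e\le q\le e$ on $\mathcal C$. Finally, $\sum_jp_j\kappa_\nu(x_i,x_j)=q(x_i)$ by (5).

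**Parts (b) and (c).** The bound on $q$ gives $|\beta_i|\le1/\alpha$. So (3) is a minimum over a fixed compact set, and $U(\nu_\theta)$ is continuous on $[0,1]$. On $(0,1)$ the minimizer is smooth in $\theta$, and we may differentiate (3) with $\beta$ held fixed.

By (5), the derivative with respect to $p_i$ is $t(1+\gamma)q(x_i)-t\gamma=f_\nu(x_i)-t\gamma$. Total mass is constant, so this proves (b).

For (c), the Hessian of $\log Z$ in the variables $\langle G,x_i\rangle/t$ has entries $p_ig_i\mathbf 1_{i=j}-p_ip_jg_ig_j$. Gaussian interpolation gives
$$\begin{aligned}\frac d{d\theta}\mathbb E\log Z&=\frac1{2t^2}\sum_{i,j}\mathbb E\big[p_ig_i\mathbf 1_{i=j}-p_ip_jg_ig_j\big]\big(\langle y_i,y_j\rangle-\langle x_i,x_j\rangle\big)\\&=\frac1{4t^2}\sum_{i,j}p_ip_j\,\mathbb E[g_ig_j]\big(|y_i-y_j|^2-|x_i-x_j|^2\big).\end{aligned}$$
Multiply by $t$, use (5), and integrate.

**Part (d).** Bars denote the quantities attached to $\bar\nu$. By (4) and (6),
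$$\|\beta-\bar\beta\|_\infty\le(1-\alpha)\big(\|\beta-\bar\beta\|_\infty+3\rho/t^2\big),$$
so $\|\beta-\bar\beta\|_\infty\le3t^3$. Let $n\le3$, and let $u_k,\bar u_k\in\mathcal C$ satisfy $|u_k-\bar u_k|\le\rho$. Using (6) again,
$$\big|\log S(u_1,\dots,u_n)-\log\bar S(\bar u_1,\dots,\bar u_n)\big|\le9t^3+21\rho/t^2\le30t^3.\tag{7}$$
The logarithms of the two kernels thus differ by at most $90t^3<\log3$.

For the Hessian, fix $u\in\mathcal C$. The numbers $\omega_{ij}=p_ip_je^{\beta_i+\beta_j}S(u,x_i,x_j)/S(u)$ sum to one. Put
$$a=\sum_{i,j}\omega_{ij}(u-x_i),\qquad M=\sum_{i,j}\omega_{ij}\big[2(u-x_i)(u-x_j)^\top-(u-x_i)(u-x_i)^\top\big].$$
Integrating by parts once gives $\nabla S/S=t^{-2}a$. Integrating twice, in the form $\mathbb E[GG^\top F]=\mathbb E[F]I+\mathbb E[\nabla_G^2F]$, gives $\nabla^2S/S=t^{-2}I+t^{-4}M$. Therefore
$$\nabla^2f_\nu(u)=t^{-3}q(u)\big[t^2I+M-(1-\alpha)aa^\top\big].$$
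The quantities $q(u)$, $a$ and $M$ are bounded by absolute constants. By (7), $|\log(\omega_{ij}/\bar\omega_{ij})|\le66t^3$. Since also $|x_i-\bar x_i|\le t^7$, each of the three quantities changes by at most $Ct^3$ when $\nu$ is replaced by $\bar\nu$. This proves (d). ∎

## D Proofs for Topological Compensation

### D.1 Proof of Lemma 5.4

Put $\mathcal C_0=\operatorname{conv}\{x_u\}$ and $\mathcal C_l=\operatorname{conv}\phi_l(\mathcal C_{l-1})$. These sets have diameter at most 1. Every tree of depth $l$ has $z\in\mathcal C_{l-1}$ and $h\in\mathcal C_l$. Let $P_{vu}$ be the edge weights of $T$. Let $p(v)$ be the probability that the random path visits $v$, and discard the nodes with $p(v)=0$.

For a finite measure $\mu$ with mass $\|\mu\|$ and barycenter $c$, define the Jensen gap
$$J_f(\mu)=\int f\,d\mu-\|\mu\|f(c),\qquad J_f(0)=0 .$$
Write $J_2$ when $f=|\cdot|^2$. For convex $f$, the gap is nonnegative, homogeneous and superadditive in $\mu$, and hence monotone in $\mu$. For any smooth $f$, Taylor's theorem gives $|J_f(\mu)|\le\frac12\sup\|\nabla^2f\|_2\,J_2(\mu)$, where the supremum is over the convex hull of the support.

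**Step 1: construction.** To each node $v$ of $T$ at level $l$ we attach a distribution $\lambda_v$ on trees of depth $l$. A leaf receives the point mass at itself.

For $l\ge1$, let $\eta_v=\sum_uP_{vu}\lambda_u$. This is a distribution on trees of depth $l-1$. We view it and its sub-measures as measures on $\mathcal C_{l-1}$ through their $h$-values. Let $c_v$ be its barycenter. Choose $\mu_v\le\eta_v$ by the first rule that applies.

1. If $v$ is the root, put $\mu_v=\eta_v$.
2. If $v$ has one child, put $\mu_v=0$.
3. If $\operatorname{Var}\eta_v>\rho^2/16$, put $\mu_v=\eta_v$.
4. Otherwise, the closed ball $B$ of radius $\rho/2$ around $c_v$ has $\eta_v(B)\ge3/4$. Put $\mu_v=\eta_v-\eta_v|_B/(2\eta_v(B))$.

If $\mu_v\ne0$, join the trees in $\mu_v$ under one new root with weights $\mu_v/\|\mu_v\|$, and give the resulting tree mass $\|\mu_v\|$. Extend each tree in $\eta_v-\mu_v$ by a new root with a single child, and keep its mass. This defines $\lambda_v$. At the root, $\lambda_v$ is a point mass, and we let $T'$ be its tree.

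Let $\lambda_v^z$ and $\lambda_v^h$ be the laws of the $z$-values and $h$-values under $\lambda_v$. The barycenter of $\lambda_v^z$ is $c_v$. Let $c_v'$ be the barycenter of $\lambda_v^h$, so that $c_v=\sum_uP_{vu}c'_u$.

In rule 4 we have $\|\mu_v\|=1/2$ and $\mu_v\ge\eta_v/3$. The barycenter of $\mu_v$ is the reflection in $c_v$ of the barycenter of $\eta_v-\mu_v$, so it lies in $B$. Rules 1 and 3 produce point masses. Rule 2 and the maps $\phi_l$ do not increase diameters. By induction,
$$\operatorname{diam}\operatorname{supp}\lambda^z_v\le\rho,\qquad\operatorname{diam}\operatorname{supp}\lambda^h_v\le\rho .\tag{8}$$

We follow two populations through the layers. Just before $\phi_l$ is applied, they are
$$\nu=\sum_vp(v)\lambda_v^z,\qquad\bar\nu=\sum_vp(v)\delta_{c_v},$$
with sums over level $l$. Just after it, they are $\sum_vp(v)\lambda_v^h$ and $\sum_vp(v)\delta_{c_v'}$. By (8), they always satisfy the hypothesis of Lemma C.1(d). They coincide at the leaves, and again after the final aggregation.

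**Step 2: branching number.** The variance of $\nu$ starts at most 1, and no $\phi_l$ increases it. The aggregation at level $l$ decreases it by $\sum_vp(v)J_2(\mu_v)$. Summing over all levels,
$$\sum_vp(v)J_2(\mu_v)\le1.\tag{9}$$
So the nodes under rule 3 have total probability at most $16/\rho^2$. Every node under rule 4 is a branching node of $T$. Hence
$$b(T')\le\sum_vp(v)\|\mu_v\|\le1+16\rho^{-2}+\tfrac12b(T)\le\tfrac12b(T)+17t^{-14}.$$

**Step 3: the error is at most the removed variance.** For $v$ at a level $1\le l<L$, put
$$\Delta_v=\operatorname{Var}\lambda_v^z-\operatorname{Var}\lambda_v^h\ge0,\qquad\Delta=\sum_vp(v)\Delta_v .$$
Let $z_v$ and $h_v$ be the values at $v$ in $T$. With $x\sim\lambda_v^z$,
$$\begin{aligned}|h_v-c'_v|^2&=\mathbb E|\phi_l(z_v)-\phi_l(x)|^2-\operatorname{Var}\lambda_v^h\\&\le\mathbb E|z_v-x|^2-\operatorname{Var}\lambda_v^h=|z_v-c_v|^2+\Delta_v .\end{aligned}$$
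By convexity, $|z_v-c_v|^2\le\sum_uP_{vu}|h_u-c_u'|^2$ at every non-leaf node. The error at the leaves is zero, so
$$|z(T)-z(T')|^2\le\Delta.\tag{10}$$

**Step 4: an aggregation.** For a step of the computation, write $\delta U$ and $\delta\bar U$ for the decreases of $U(\nu)$ and $U(\bar\nu)$.

Consider the aggregation at level $l$, and interpolate both populations as in Lemma C.1(b). Mixing the couplings from before and after the step shows that $\nu_\theta$ and $\bar\nu_\theta$ satisfy the hypothesis of Lemma C.1(d). Put $f=f_{\nu_\theta}$ and $\bar f=f_{\bar\nu_\theta}$. The integrands for $\delta U$ and $\delta\bar U$ are, respectively,
$$\sum_vp(v)J_f(\mu_v)\qquad\text{and}\qquad\sum_vp(v)\Big[\sum_uP_{vu}\bar f(c_u')-\bar f(c_v)\Big].$$
Under rule 2, the bracket is zero. Under the other rules $\eta_v\le3\mu_v$, and Jensen's inequality bounds the bracket by
$$J_{\bar f}(\eta_v)\le3J_{\bar f}(\mu_v)\le3J_f(\mu_v)+CJ_2(\mu_v).$$
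The last inequality uses the Hessian bound in Lemma C.1(d). Integrating over $\theta$,
$$\delta\bar U\le3\,\delta U+C\sum_{v\text{ at level }l}p(v)J_2(\mu_v).\tag{11}$$

**Step 5: a layer.** Consider the application of $\phi_l$, where $l<L$. Index both populations by pairs $(v,x)$, with mass $p(v)\lambda_v^z(x)$, and interpolate as in Lemma C.1(c). The interpolated points are
$$x^\theta=\big(\sqrt{1-\theta}\,x,\sqrt\theta\,\phi_l(x)\big),\qquad c_v^\theta=\big(\sqrt{1-\theta}\,c_v,\sqrt\theta\,c_v'\big).$$
By (8), they are within $\rho$ of each other. They lie in the convex set $\sqrt{1-\theta}\,\mathcal C_{l-1}\times\sqrt\theta\,\mathcal C_l$, whose diameter is at most 1.

Put $r(x,y)=|x-y|^2-|\phi_l(x)-\phi_l(y)|^2\ge0$. Let $u,v$ be nodes at level $l$, possibly equal. For independent $x\sim\lambda_u^z$ and $y\sim\lambda_v^z$,
$$|c_u-c_v|^2-|c_u'-c_v'|^2=\mathbb E\,r(x,y)-\Delta_u-\Delta_v .$$
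Lemma C.1(c) therefore gives
$$\delta U=\frac1{4t}\int_0^1\sum_{u,v}p(u)p(v)\,\mathbb E\big[\kappa_{\nu_\theta}(x^\theta,y^\theta)\,r(x,y)\big]\,d\theta,$$
$$\delta\bar U=\frac1{4t}\int_0^1\sum_{u,v}p(u)p(v)\,\kappa_{\bar\nu_\theta}(c_u^\theta,c_v^\theta)\big[\mathbb E\,r(x,y)-\Delta_u-\Delta_v\big]\,d\theta .$$
Apply Lemma C.1(d) to the terms containing $r$, and Lemma C.1(a) to those containing $\Delta_u$ and $\Delta_v$. This gives
$$\delta\bar U\le3\,\delta U-\frac1{2et}\sum_{v\text{ at level }l}p(v)\Delta_v.\tag{12}$$

**Step 6: summation.** The two populations have the same start and the same end. So the $\delta U$ and the $\delta\bar U$ sum to the same number $D$, and $D\le w$ by Lemma C.1(a). Adding (11) and (12) over all steps and using (9),
$$D\le3D+C-\frac{\Delta}{2et}.$$
Thus $\Delta\le Ct$, and (10) completes the proof. ∎

### D.2 One Network and One Target

**Lemma D.1.** Let $w\le1/3$ and $0<\varepsilon\le1/3$. For every network and every $v\in V_L$, there is a tree $T$ of depth $L$ with $|z(T)-z_v^{(L)}|\le3\varepsilon$. It has at most $\exp(C\varepsilon^{-31})$ leaves, and each of its nodes weights its children equally.

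*Proof.* Start from the unrolled tree of $v$. Put $k_0=C_0\varepsilon^{-28}$, where $C_0\ge68\cdot5^{14}$ is a large constant. While the branching number $k$ is at least $k_0$, apply Lemma 5.4 with $t=(68/k)^{1/14}$. The new branching number is at most $3k/4$, and the root value moves by at most $Ck^{-1/28}$.

The successive values of $k$ decrease at least geometrically. So the total movement is at most $Ck_0^{-1/28}\le\varepsilon$. We obtain a tree $T_0$ with $b(T_0)<k_0$.

Fix an integer $n$. For a node $u$ of $T_0$ and an integer $j\ge0$, define a random tree $T(u,j)$ as follows.

- If $u$ is a leaf, return it.
- If $u$ has one child $u'$, put a root above $T(u',j)$.
- If $u$ branches and $j=0$, return any single path from $u$ to a leaf.
- If $u$ branches and $j\ge1$, sample $n$ independent children $u_i$. Join independent copies of $T(u_i,j-1)$ under a root with equal weights.

Let $\tau(u,j)$ be the probability that the random path from $u$ meets more than $j$ branching nodes, counting $u$. We claim that
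$$\mathbb E\,|z(T(u,j))-z_u|^2\le j/n+\tau(u,j),$$
where $z_u$ is the value in $T_0$, and that the same bound holds for $h$.

The bound for $h$ is trivial at a leaf, and elsewhere it follows from the bound for $z$. The second case then follows by induction. In the third case, $\tau=1$ and all distances are at most 1. In the fourth case, the squared bias is at most $(j-1)/n+\tau(u,j)$ by Jensen's inequality and induction, and the variance is at most $1/n$.

At the root, Markov's inequality gives $\tau\le k_0/j$. Take $j=\lceil k_0/\varepsilon^2\rceil$ and $n=\lceil j/\varepsilon^2\rceil$. Some realization is within $\sqrt2\,\varepsilon$ of $z(T_0)$, and it has at most $n^j\le\exp(C\varepsilon^{-31})$ leaves. ∎

### D.3 Proof of Theorem 5.2

Rescale so that $w=1/3$. We prove the theorem with error $5\varepsilon$, which suffices after changing $C$. Since $\phi_L$ is 1-Lipschitz, it is enough to approximate $z_v=z_v^{(L)}$.

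Let $\mathcal T$ be the finite set of trees of depth $L$ with equal weights and at most $N=\exp(C\varepsilon^{-31})$ leaves. Let $\mathcal A$ be the finite set of maps $a:V_L\to\mathcal T$ that take at most $N'=\exp(C\varepsilon^{-2})$ values. Put
$$\ell(a,\phi)=\sum_v\pi(v)\,|z(a(v))-z_v|^2 .$$

**All targets.** Fix $\phi$. By Lemma A.1 and Sudakov's inequality, the points $z_v$ split into at most $N'$ classes of diameter at most $\varepsilon$. Apply Lemma D.1 to one target in each class, and assign its tree to the whole class. This gives $a\in\mathcal A$ with $\ell(a,\phi)\le16\varepsilon^2$.

**All networks.** By Lemma A.2, the vectors $(\ell(a,\phi))_{a\in\mathcal A}$ form a convex set. By the minimax theorem, there is a distribution $\lambda$ on $\mathcal A$ with $\mathbb E_{a\sim\lambda}\ell(a,\phi)\le16\varepsilon^2$ for every $\phi$. Jensen's inequality gives
$$\sup_\phi\sum_v\pi(v)\,\big|\mathbb E_{a\sim\lambda}z(a(v))-z_v\big|^2\le16\varepsilon^2.\tag{13}$$

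**Few trees.** Draw $a_1,\dots,a_s$ independently from $\lambda$, where $s=\lceil\exp(C\varepsilon^{-2})\rceil$. For fixed $v$, the disjoint union of the trees $a(v)$ is a scheme whose top level is indexed by $\mathcal A$. Its features have Gaussian width at most $w$.

Apply Theorem 4.2 to this scheme with the distribution $\lambda$, using the networks whose last map is the identity. Let $r_v$ be the $\lambda$-average of the rows of the resulting matrix. It is a probability vector that does not depend on $\phi$. By Jensen's inequality,
$$\mathbb E\sup_\phi\Big|\sum_{j=1}^sr_{vj}\,z(a_j(v))-\mathbb E_{a\sim\lambda}z(a(v))\Big|^2\le\frac{Cw^2}{\log s}\le\varepsilon^2 .$$
Fix a sample for which the $\pi$-average of these suprema is at most $\varepsilon^2$. Together with (13), this gives
$$\sup_\phi\sum_v\pi(v)\Big|\sum_jr_{vj}\,z(a_j(v))-z_v\Big|^2\le25\varepsilon^2 .$$

There are at most $sN'$ distinct trees $a_j(v)$. Take their disjoint union and delete the roots. Let each target $v$ aggregate according to the $r_v$-mixture of the root distributions of $a_1(v),\dots,a_s(v)$. This compensation computes $\sum_jr_{vj}z(a_j(v))$ at $v$. Its size is at most $sN'N\le\exp(C\varepsilon^{-31})$. ∎

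### D.4 Proof of Corollary 5.3

By homogeneity, we may assume that $\|W^{(l)}\|_2=1$ for all $l$. The vectors $s_l=\tilde A^l\mathbf 1$ are positive, and the matrices
$$P^{(l)}=\operatorname{diag}(s_l)^{-1}\tilde A\operatorname{diag}(s_{l-1})$$
are row-stochastic. ReLU is positively homogeneous. So row $v$ of $H^{(l)}$ equals $s_l(v)h_v^{(l)}$, where $h$ is given by (1) with $\phi_l(z)=\mathrm{ReLU}(W^{(l)\top}z)$.

Apply Theorem 5.2 with targets $\mathcal B$ and with $\pi(v)$ proportional to $s_L(v)^2$. Identify each of $\hat V_1,\dots,\hat V_{L-1}$ with a subset of $\mathcal B$, and pad the matrices with zeros. The first aggregation produces convex combinations of features. By the spanning condition, these are linear combinations of the rows of $X_{\mathcal B}$.

Finally, multiply row $v$ of the last matrix by $s_L(v)$. We obtain matrices $M^{(l)}\in\mathbb R^{\mathcal B\times\mathcal B}$ that achieve the stated error. Put $\partial A^{(l)}=M^{(l)}-\tilde A_{\mathcal B,\mathcal B}$. ∎

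## E Proofs for Lower Bounds

Both theorems use the following lemma, which holds in either norm.

**Lemma E.1.** Suppose that the target averages $N$ nodes uniformly. Suppose also that for some $\phi_1,\dots,\phi_{L-2}$, their values $z_u^{(L-1)}$ are pairwise at distance at least $r$. Then every compensation of size at most $N/2$ has error at least $r/4$ for some network.

*Proof.* These maps determine the set $Y$ of at most $N/2$ points at which the compensation evaluates $\phi_{L-1}$. Let $\phi_{L-1}=\operatorname{dist}(\cdot,Y)$, and let $\phi_L$ be the identity. The compensation outputs 0. Each point of $Y$ is closer than $r/2$ to at most one true value. So the true output is at least $r/4$. ∎

*Proof of Theorem 6.1.* By a volume argument, the unit ball contains $2^d$ points $x_i$ at pairwise distance at least $1/2$. Use them as features, and let $P^{(1)}=I$. Define
$$\phi_1(z)=\big(\max\{0,\tfrac14-|z-x_i|\}\big)_i .$$
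Its coordinates are 1-Lipschitz and are nonzero on disjoint open balls, so $\phi_1$ is 1-Lipschitz. It sends $x_i$ to $e_i/4$.

Choose $k$ disjoint groups of $Q=\lfloor2^d/k\rfloor$ nodes. A Hamming ball of radius $k/2$ in $\{1,\dots,Q\}^k$ has at most $2^kQ^{k/2}$ words. A greedy choice therefore gives $N\ge(Q/4)^{k/2}\ge2^{dk/8}$ words that pairwise differ in at least $k/2$ positions.

For each word, create a node of $V_2$ that averages the $k$ nodes selected by the word. Their values $z^{(2)}$ are pairwise at distance at least $r=1/(4\sqrt k)$. Let the target average $V_2$. Lemma E.1 proves (a).

For (b), a map $\phi_2$ of the same form as $\phi_1$ sends these $N$ values to orthogonal vectors of length $r/2$. At least half of them are orthogonal to the span of the batch. The error is thus at least $r^2/8=1/(128k)$. ∎

*Proof of Theorem 6.2.* Put $q_1=16$ and $q_{l+1}=q_l^{\sqrt{q_l}/2}$. Each $q_l$ is a power of 4. We construct $q_l^2$ nodes at level $l$ whose values $z^{(l)}$ are $r_l$-separated in the maximum norm. For $l=1$, take $P^{(1)}=I$ and $r_1=1$.

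Given level $l$, identify its nodes with $\mathbb F_{q_l}^2$. For each polynomial of degree less than $\sqrt{q_l}$, create a node that averages over the graph $\Gamma$ of the polynomial. There are $q_{l+1}^2$ such nodes. Give $\phi_l$ one coordinate for each $\Gamma$, equal to
$$\max\Big\{0,\ r_l-\min_{u\in\Gamma}\|z-z_u^{(l)}\|_\infty\Big\}.$$
This map is 1-Lipschitz in the maximum norm.

Two distinct graphs share fewer than $\sqrt{q_l}$ points. After aggregation, coordinate $\Gamma$ therefore equals $r_l$ at the node of $\Gamma$, and is at most $r_l/\sqrt{q_l}$ at every other node. We may take $r_{l+1}=r_l(1-q_l^{-1/2})$.

We have $\sqrt{q_1}=4$ and $\sqrt{q_{l+1}}\ge2^{\sqrt{q_l}}$. Hence every $r_l\ge1/2$, and $q_{L-1}^2/2$ exceeds a tower of $L$ twos. Let the target average level $L-1$, and apply Lemma E.1. ∎

## F Limitations

Theorem 5.2 is an existence theorem. It does not bound the pre-processing time, and it does not show that the regression used by TOP finds a good compensation. Unlike in TOP, our matrices differ from layer to layer. The guarantees concern outputs and losses, not gradients.

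We have not optimized the exponent 31. The bounds are far above practical batch sizes, and Theorem 6.1 shows that any worst-case bound must be exponential. The error also scales with the product of the layers' Lipschitz constants. Attention, residual connections, and separate weights for a node's own state lie outside model (1).
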